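\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{$\blacksquare$ \end{trivlist}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{The Cost of Non-Adaptivity in Quantized Network Coding of Near Sparse Gaussian Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-step Quantized Network Coding (QNC) gathers $n$ messages without telling the nodes the transform in which the messages are nearly $k$-sparse. We determine how many bits any such non-adaptive scheme must deliver. The transform coefficients follow the two-state Gaussian model with variances $\sigma_s^2$ and $\sigma_z^2$. All messages must be recovered within $\mu\sigma_s$, $\mu\le1$, with failure probability at most $n^{-\gamma}$, $\gamma\ge1/2$. We assume that $\log n\ll k\le n^\alpha$ for a fixed $\alpha<1$, and that $\sigma_z$ is at most a small multiple of $\mu\sigma_s/\sqrt{\log n}$. With shared randomness and unrestricted computation, the optimal number of bits is
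\[
\Theta\big(k\log(n/\mu)+\Gamma\big),\qquad
\Gamma=\min\Big\{n,\frac{k}{\mu^2}\Big\}\frac{\sigma_z^2}{\mu^2\sigma_s^2}.
\]
An encoder that knows the transform needs only the first term. If $\mu^2=o(k/n)$ and the second term dominates, the optimum is $(\pi^2/(2\ln2)+o(1))\Gamma$. The lower bounds hold for nonlinear codes on every network, and a one-step code attains them on the complete graph. We also show that a dead zone in the first quantizer can let one-step QNC use polynomially fewer packets than any unquantized linear measurements.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Network coding is attractive for data gathering because sensors can compress correlated readings without knowing how they are correlated. Quantized Network Coding (QNC), due to Nabaee and Labeau \cite{qnc}, does this by mixing the readings linearly and quantizing the results. Only the decoder uses the sparsifying transform $\phi$, and in this sense the code is \textit{non-adaptive}. In one-step QNC \cite{onestep,nonadaptive}, the nodes mix once and then forward. For near sparse Gaussian messages on a dense random network, \cite{onestep} states that $O(\mu^{-2}k^3\log^2 n)$ unquantized mixtures give an $\ell_\infty$ error of at most $\mu\sigma_s$. In this paper, we ask how far this guarantee can be improved by any scheme that remains non-adaptive.

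The guarantee builds on sparse random projections \cite{wang} and on the work of Baron, Sarvotham and Baraniuk \cite{baron}, who use $O(\mu^{-2}(k+n\sigma_z^2/\sigma_s^2)\log n)$ measurements when $\phi$ is the identity. Linear measurements are limited by noise folding \cite{folding}: the small coefficients of all $n$ messages enter the mixtures. This limit does not answer our question, since a quantized code is nonlinear.

We show that non-adaptivity itself has a cost. Under the assumptions of section~\ref{sec:problem}, the optimal number of bits is $\Theta(k\log(n/\mu)+\Gamma)$, with $\Gamma$ as in the abstract, against $\Theta(k\log(n/\mu))$ for an encoder that knows $\phi$. The gap can be as large as $n/\log n$ against $\log^3n$. For $\mu^2\ge k/n$, the cost $\Gamma$ grows like $\mu^{-4}$, although it stays below the noise folding limit. For $\mu^2=o(k/n)$ and dominant $\Gamma$, we also find the leading constant.

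The closest problems we know of give the decoder side information. In Wyner--Ziv coding \cite{wz}, withholding it from the encoder costs nothing for Gaussian pairs under squared error, and at most half a bit per sample for other sources \cite{zamir}. In the gap-$\ell_\infty$ problem \cite{saks,bjks}, distinguishing distance $1$ from distance $R$ takes $\Omega(n/R^2)$ bits on worst-case inputs; Price and Woodruff \cite{pw} applied this to linear sparse recovery. Our lower bound shows that $\phi$ acts as side information on $\Omega(\min\{n,k/\mu^2\})$ nodes. Its core is a Gaussian counterpart of the one-way gap-$\ell_\infty$ bound, with a sharp constant.

We borrow three main tools. The first is the bound on the Fisher information of a quantized sample \cite{bho,bo}. The second is the squared cosine profile, which minimizes Fisher information on an interval and underlies the spherical cubes of \cite{korw,ak}. The third is the Poisson matching argument of Li and Anantharam \cite{li}.

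Section~\ref{sec:problem} describes the model. We prove the lower bound in section~\ref{sec:lower} and construct a matching one-step code in section~\ref{sec:cos}. Section~\ref{sec:dead} returns to the random sign mixing of \cite{onestep}. We compare the schemes in section~\ref{sec:compare} and conclude in section~\ref{sec:concl}.

\section{Problem Description and Notation}
\label{sec:problem}

Node $v\in\{1,\dots,n\}$ holds a real message $X_v$, and $X=\phi S$ for an orthogonal matrix $\phi$. The coefficients $S_j$ are independent. Each is drawn from $\mathcal N(0,\sigma_s^2)$ with probability $k/n$, and from $\mathcal N(0,\sigma_z^2)$ otherwise. A gateway that knows $\phi$ must compute, from the packets delivered to it, an estimate with
\begin{equation}\label{eq:goal}
\PP\big(\|X-\hat X\|_\infty\le\mu\sigma_s\big)\ge1-n^{-\gamma}.
\end{equation}
We fix $\gamma\ge1/2$ and $\alpha<1$, let $n\to\infty$, and assume throughout that
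\begin{equation}\label{eq:assume}
\frac{k}{\ln n}\to\infty,\quad k\le n^\alpha,\quad 0<\mu\le1,\quad
0<\sigma_z\le\frac{\mu\sigma_s}{8\sqrt{(1+\gamma)\ln n}}.
\end{equation}
The last condition means that the small coefficients could be discarded without violating (\ref{eq:goal}). Positive constants $c,C$ depend only on $\alpha$ and $\gamma$, and statements are for sufficiently large $n$. Put
\[
N=\min\{n,k/\mu^2\},\qquad \Gamma=N\sigma_z^2/(\mu\sigma_s)^2 .
\]

A \textit{non-adaptive code} with $B$ bits is a measurable encoder $f(X,\omega)\in\{0,1\}^B$ and a measurable decoder $\hat X=g(f(X,\omega),\phi,\omega)$ that satisfy (\ref{eq:goal}) for every $\phi$. The shared randomness $\omega$ is independent of $S$. Neither $f$ nor the law of $\omega$ depends on $\phi$, although both may depend on the scalar parameters. Let $B^*$ be the least such $B$. This definition covers every network code whose nodes do not use $\phi$ and which delivers $B$ bits, whatever its topology, number of steps or local operations. The deployment and the coding coefficients are then part of $\omega$.

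For our constructions, each ordered pair of nodes is an edge independently with probability $p$. This corresponds to $|\mathcal E|\approx pn^2$ in \cite{onestep}, where the number of edges is fixed. In a \textit{one-step code}, each node sends an $L$-bit quantization of its message to its out-neighbors. Each of the nodes $1,\dots,m$ then computes one $L$-bit packet and forwards it, so that $B=mL$. Routes to the gateway are assumed to exist. For $i\le m$, let $\delta_{iv}$ indicate the edge from $v$ to $i$. Node $i$ tosses a coin $\delta_{ii}$ of bias $p$, also part of $\omega$, and regards itself as a neighbor if $\delta_{ii}=1$. All the $\delta_{iv}$ are thus independent and identically distributed.

In the proofs we rescale so that $\sigma_s^2-\sigma_z^2=1$, and write $\sigma=\sigma_z$ and $\tau=\mu\sigma_s\in[\mu,2\mu]$. By rotation invariance,
\[
X=\theta+\sigma G,\qquad \theta=\phi W,
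\]
where $G\sim\mathcal N(0,I_n)$ is independent of $W$. The $W_j$ are independent, and each is standard Gaussian (\textit{active}) with probability $k/n$ and zero otherwise. By Chernoff bounds and (\ref{eq:assume}), the event
\begin{equation}\label{eq:good}
\|W\|_0\le2k,\qquad \|W\|_2^2\le4k,\qquad \|\sigma G\|_\infty\le\tau/4
\end{equation}
fails with probability at most $2e^{-ck}+2n^{-1-2\gamma}=o(n^{-\gamma})$. The second inequality in (\ref{eq:good}) gives
\begin{equation}\label{eq:active}
|\mathcal A|\le64N,\qquad\text{where }\mathcal A=\{v:|\theta_v|>\tau/4\}.
\end{equation}

Let $\xi=\tau n^{-\gamma-2}$, and let $[x]$ be a nearest point to $x$ in the grid $\xi\mathbb Z\cap[-n,n]$. Let $\mathcal W$ be the set of $2k$-sparse vectors with entries in this grid, and put $\theta'=\phi[W]$. On (\ref{eq:good}), we have $[W]\in\mathcal W$ and
\begin{equation}\label{eq:net}
\|\theta-\theta'\|_1\le n\xi,\qquad \|X-[X]\|_1\le n\xi.
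\end{equation}
Also $\ln|\mathcal W|\le Ck\ln(n/\mu)$. An encoder that knows $X$ and $\phi$ can therefore meet (\ref{eq:goal}) with $O(k\log(n/\mu))$ bits, by naming a $w\in\mathcal W$ with $\|X-\phi w\|_\infty\le\tau$.

\section{Limits of Non-Adaptive Network Coding}
\label{sec:lower}

Suppose that many nodes carry strongly correlated values and that one node carries an independent value of the same size. An encoder that does not know $\phi$ cannot tell which node this is. Its output must allow any one of the values to be recovered from the others. We first bound the cost of this task. Write $\theta_{-v}$ for $\theta$ with coordinate $v$ removed.

\begin{lemma}\label{lem:loo}
Let $\theta\sim\mathcal N(0,a^2I_M)$ and $G\sim\mathcal N(0,I_M)$ be independent, and let $J=f(\theta+\sigma G)$ take at most $2^B$ values. Suppose that estimators $c_v$ satisfy
\[
\frac1M\sum_{v=1}^M\PP\big(|\theta_v-c_v(J,\theta_{-v})|>r\big)\le\epsilon .
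\]
Then, for every $0<t<\pi/2$,
\begin{equation}\label{eq:loo}
B\ln2\ge2M\sigma^2\Big[\frac{t^2}{r^2}\Big(1-\frac{\epsilon}{\cos^2t}\Big)-\frac1{4a^2}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $q_j(\theta)=\PP(J=j\mid\theta)$. After discarding values whose preimage is a null set, each $q_j$ is smooth and positive. Put $g_j=\sqrt{q_j}$.

We first recall the Fisher information bound of \cite{bho,bo}. With $b_j=\EE[G\mid J=j,\theta]$, we have $\sigma\nabla q_j=q_jb_j$. For fixed $\theta$, Jensen's inequality gives
\[
q_je^{\|b_j\|_2^2}\le\EE e^{\langle b_j,G\rangle}=e^{\|b_j\|_2^2/2}.
\]
Hence $\|b_j\|_2^2\le2\ln(1/q_j)$, and at every $\theta$,
\begin{equation}\label{eq:fisher}
\sum_j\|\nabla g_j\|_2^2=\frac1{4\sigma^2}\sum_jq_j\|b_j\|_2^2\le\frac{B\ln2}{2\sigma^2}.
\end{equation}

Next fix $v$ and $\theta_{-v}$, and regard $g_j$ as a function of $x=\theta_v$. Let $\varrho$ be the $\mathcal N(0,a^2)$ density and let $F_j=g_j\sqrt\varrho$. Since $\sum_jg_j^2=1$ and $\sum_jg_jg_j'=0$,
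\begin{equation}\label{eq:ims}
\sum_j\int (F_j')^2=\sum_j\int (g_j')^2\varrho+\frac1{4a^2}.
\end{equation}
Let $x_j=c_v(j,\theta_{-v})$. Define $h_j(x)=(t/r)\tan(t(x-x_j)/r)$ for $|x-x_j|\le r$, and extend it continuously by constants. Expanding $\int(F_j'+h_jF_j)^2\ge0$ and integrating by parts gives
\[
\int(F_j')^2\ge\int(h_j'-h_j^2)F_j^2
=\frac{t^2}{r^2}\int\Big(1-\frac{\mathbf 1\{|x-x_j|>r\}}{\cos^2t}\Big)q_j\varrho .
\]
Sum over $j$ and $v$, and average over $\theta_{-v}$. Together with (\ref{eq:ims}) and (\ref{eq:fisher}), this gives (\ref{eq:loo}).
\end{proof}

\begin{theorem}\label{th:lower}
Under (\ref{eq:assume}), every non-adaptive code has
\[
B\ge c\big(k\ln(n/\mu)+\Gamma\big).
\]
If also $\mu^2=o(k/n)$, then $B\ge\big(\frac{\pi^2}{2\ln2}-o(1)\big)\Gamma$.
\end{theorem}

\begin{proof}
\textit{The first term.} Take $\phi=I$. With probability $1-o(1)$, (\ref{eq:good}) holds and at least $ck$ coordinates have $|W_v|>3\tau$. A successful output $\hat x$ then has $\|\hat x-W\|_\infty\le5\tau/4$, so at least $ck$ of its coordinates exceed $5\tau/4$ in magnitude. For a fixed $\hat x$ and each such coordinate,
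\[
\PP\big(|W_v-\hat x_v|\le5\tau/4\big)\le\frac kn\cdot\frac{5\tau/2}{\sqrt{2\pi}}\le\frac{k\tau}n .
\]
Given $\omega$, there are at most $2^B$ outputs. Thus $1-o(1)\le2^B(k\tau/n)^{ck}$, and $k\le n^\alpha$ gives $B\ge ck\ln(n/\mu)$. This part also applies to encoders that know $\phi$.

\textit{A random transform.} Fix $0<\eta<1/2$. Let $\phi^0$ be block diagonal, with independent Haar orthogonal blocks of size $w$ and one identity block of size at least $\eta n$. Let $\phi=\Pi\phi^0$, where $\Pi$ is a uniformly random permutation matrix. Put $\theta^0=\phi^0W$, so that $\theta=\Pi\theta^0$. The guarantee (\ref{eq:goal}) still holds after averaging over $\phi$.

On a Haar block with $j$ active coefficients, $\theta^0$ is rotation invariant with squared length $\chi^2_j$. It therefore has the law of $R$ times an independent $\mathcal N(0,I_w)$ vector, where
\begin{equation}\label{eq:R}
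R^2\overset{d}{=}\frac{\zeta_1^2+\dots+\zeta_j^2}{\zeta_1^2+\dots+\zeta_w^2},\qquad\zeta\sim\mathcal N(0,I_w).
\end{equation}
This follows from the independence of the length and the direction of $\zeta$.

\textit{Marks.} Choose a scale $a$ with $\frac12\sqrt{k/n}\le a\le1$. For $R\ge a$, the $\mathcal N(0,R^2)$ density is at least $a/R$ times the $\mathcal N(0,a^2)$ density. We may therefore generate $(\theta^0,\phi^0)$ as follows.
\begin{enumerate}
\item Draw the scale $R$ of each Haar block.
\item Mark coordinates independently. The probability is $a/R$ in a Haar block with $R\ge a$, zero in the other Haar blocks, and $ka/n$ in the identity block.
\item Draw the values independently, from $\mathcal N(0,a^2)$ at marked coordinates and from the remaining mixture component elsewhere.
\item Draw the Haar blocks of $\phi^0$ from their conditional law given the values in those blocks.
\end{enumerate}
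Let $M$ be such that the Haar blocks contain at least $M$ marks with probability $1-o(1)$. Let $\mathcal H$ be the event that this happens and that the identity block also contains a mark. Then
\[
\PP(\mathcal H)\ge(1-o(1))(1-e^{-\eta ka}).
\]
Since $ka\sqrt n\to\infty$ and $\gamma\ge1/2$, the code fails with probability $o(1)$ conditionally on $\mathcal H$. We condition on $\mathcal H$ from now on.

\textit{Reduction to the lemma.} Select the first marked coordinate of the identity block and the first $M-1$ marked coordinates of the Haar blocks. Let $D$ be their image under $\Pi$, and let $V\in D$ be the image of the identity coordinate.

Given the scales and marks, the selected values are independent $\mathcal N(0,a^2)$ variables, independent of all other values. Given the restriction of $\Pi$ to the unselected coordinates, $\Pi$ maps the selected ones to $D$ by a uniform bijection. Hence, given $D$ and $\theta_{D^c}$, we have $\theta_D\sim\mathcal N(0,a^2I_M)$, and $V$ is uniform on $D$ and independent of $\theta_D$.

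Step 4 does not use the identity block, so $\theta_V$ is independent of $(\phi,D,V,\theta_{-V})$. Without changing the joint law, we may thus write $\phi$ as a function of $(D,V,\theta_{-V})$ and independent randomness $\omega'$.

Put $r=\tau+\sqrt{\sigma\tau}=(1+o(1))\tau$. As $\PP(\sigma|G_V|>\sqrt{\sigma\tau})\le\sigma/\tau=o(1)$, we have $\PP(|\hat X_V-\theta_V|>r)=o(1)$. Fix a value of $(D,\theta_{D^c},G_{D^c},\omega,\omega')$ for which the conditional probability is no larger. The encoder output is now a function of $\theta_D+\sigma G_D$ alone. The estimate $\hat X_V$ is a function of this output, $V$ and $\theta_{D\setminus\{V\}}$. Lemma~\ref{lem:loo} gives, for each fixed $0<t<\pi/2$,
\begin{equation}\label{eq:reduced}
B\ln2\ge2M\sigma^2\Big[\frac{t^2-o(1)}{\tau^2}-\frac1{4a^2}\Big].
\end{equation}

\textit{The second term.} If $\tau>1/2$, then $\Gamma=O(k)$ and the first term suffices. Otherwise, take $\lfloor n/(2w)\rfloor$ Haar blocks, with
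\[
w=\lfloor\min\{n/k,\tau^{-2}\}\rfloor\ge4,\qquad a=w^{-1/2}\ge\max\{\tau,\sqrt{k/n}\}.
\]
A block has exactly one active coefficient with probability at least $wk/(en)$. Given this, (\ref{eq:R}) shows that $a\le R\le2a$ with probability at least $c$: the probability is positive for every $w\ge4$ and tends to $\PP(1\le|\zeta_1|\le2)$. Thus, with probability $1-o(1)$, at least $ck$ blocks have $a\le R\le2a$. Their coordinates are marked with probability at least $1/2$, so we may take $M\ge ckw\ge c'N$. Now (\ref{eq:reduced}) with $t=1$ gives $B\ge c\Gamma$.

\textit{The constant.} Suppose $\mu^2=o(k/n)$, so that $N=n$. Take one Haar block with $w=\lfloor(1-\eta)n\rfloor$, and let $a=(1-\eta)\sqrt{k/n}$. By (\ref{eq:R}), $nR^2/k\to1$ in probability. The block then contains $((1-\eta)^2+o(1))n$ marks with probability $1-o(1)$, so we may take $M=\lfloor(1-2\eta)n\rfloor$. Since $\tau=o(a)$, (\ref{eq:reduced}) gives
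\[
B\ln2\ge(1-2\eta)(2t^2-o(1))\Gamma .
\]
Finally, let $\eta\to0$ and $t\to\pi/2$.
\end{proof}

\section{One-Step Coding with Cosine Rounding}
\label{sec:cos}

The integral inequality in Lemma~\ref{lem:loo} becomes tight for a cosine on an interval of length $2r$. This suggests rounding each message at random with squared cosine probabilities. We use one of two choices of a $1$-Lipschitz map $T$ and a step $\Delta$:
\begin{itemize}
\item[(a)] $T(x)=x$ and $\Delta=\tau$;
\item[(b)] $T(x)=\operatorname{sign}(x)\max\{|x|-\tau/2,0\}$ and $\Delta=\tau/2$.
\end{itemize}
For $u\in\mathbb Z$, define
\[
\psi_u(x)=\cos\Big(\frac\pi2\Big(\frac{T(x)}\Delta-u\Big)\Big)\quad\text{if }\Big|\frac{T(x)}\Delta-u\Big|<1,
\]
and $\psi_u(x)=0$ otherwise. Then
\begin{equation}\label{eq:psi}
\sum_u\psi_u^2=1,\qquad\sum_u(\psi_u')^2\le\frac{\pi^2}{4\Delta^2}\quad\text{almost everywhere},
\end{equation}
and $\psi_u(x)\ne0$ implies $|\Delta u-x|\le\tau$.

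Each node $v$ joins the cluster of a uniformly chosen $i\le m$ with $\delta_{iv}=1$, and sends it $[X_v]$. For a cluster $\mathcal C$ and $u\in\mathbb Z^{\mathcal C}$, define the probability distributions
\[
K(u\mid x)=\prod_{v\in\mathcal C}\psi_{u_v}(x_v)^2,\quad
\nu_\theta(u)=\EE_GK(u\mid\theta+\sigma G),\quad
\bar\nu=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\nu_{\phi w}.
\]
For each cluster, the shared randomness supplies independent standard exponential variables $E_u$ and independent uniform labels $H(u)\in\{0,1\}^L$. The forwarding node computes
\[
U=\arg\min_uE_u/K(u\mid[X])
\]
and sends $H(U)$. This does not involve $\phi$, and $U$ has law $K(\cdot\mid[X])$. The gateway minimizes $E_u/\bar\nu(u)$ over all $u$ with the received label. It outputs $\Delta u$ on the cluster.

\begin{theorem}\label{th:upper}
Assume (\ref{eq:assume}), and let $m\le n$ satisfy $(1-p)^m\le n^{-\gamma-2}$. With a suitable choice of (a) or (b), this one-step code meets (\ref{eq:goal}) for every $\phi$, with a packet length $L$ such that
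\[
mL\le\frac{1+6/k}{\ln2}\min\Big\{\frac{\pi^2}2\,\frac{n\sigma_z^2}{\mu^2\sigma_s^2},\ 128\pi^2\Gamma\Big\}+Cmk\ln(n/\mu).
\]
\end{theorem}

\begin{proof}
Except with probability $o(n^{-\gamma})$, every node joins a cluster and (\ref{eq:good}) holds.

\textit{Decoding one cluster.} We use the argument of \cite{li}. Write $K=K(\cdot\mid[X])$ and condition on $U=u$. The minimum $E^*=E_u/K(u)$ is standard exponential. Given $E^*$, every other $E_{u'}$ is $E^*K(u')$ plus a standard exponential variable. Hence
\[
\PP\Big(\frac{E_{u'}}{\bar\nu(u')}\le\frac{E_u}{\bar\nu(u)}\ \Big|\ U=u,\,E^*\Big)\le E^*K(u)\frac{\bar\nu(u')}{\bar\nu(u)}.
\]
Two labels agree with probability $2^{-L}$. Summing over $u'$ and using $\bar\nu\ge\nu_{\theta'}/|\mathcal W|$, we bound the conditional probability of misdecoding $U$ by
\begin{equation}\label{eq:ratios}
2^{-L}|\mathcal W|\cdot\frac{K(U\mid[X])}{K(U\mid X)}\cdot\frac{K(U\mid X)}{\nu_\theta(U)}\cdot\frac{\nu_\theta(U)}{\nu_{\theta'}(U)} .
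\end{equation}

\textit{The outer ratios.} By (\ref{eq:psi}) and Cauchy--Schwarz,
\[
d_{\rm TV}\big(K(\cdot\mid x),K(\cdot\mid x')\big)\le\frac\pi{2\Delta}\sum_{v\in\mathcal C}|x_v-x_v'| .
\]
Averaging over $G$ gives the same bound for $\nu_x$ and $\nu_{x'}$. By (\ref{eq:net}), for each of the pairs $(X,[X])$ and $(\theta,\theta')$, these bounds sum over all clusters to at most $\pi n^{-\gamma-1}$.

If $U\sim\nu$, then $\PP(\nu(U)>2\nu'(U))\le2d_{\rm TV}(\nu,\nu')$. At a total cost of $O(n^{-\gamma-1})$ in probability, we may therefore bound the first ratio by $2$, then treat $U$ as a sample of $K(\cdot\mid X)$, and then bound the third ratio by $2$. In particular $K(U\mid X)>0$, so $|\Delta U_v-X_v|\le\tau$ on the cluster.

\textit{The middle ratio.} Fix $\theta$ satisfying (\ref{eq:active}), and put $s=\pi\sigma/(2\Delta)$. For a node $v$, let $F_u=\psi_u(\theta_v+\sigma G_v)^2$ and $\bar F_u=\EE F_u$. The middle ratio is $\prod_{v\in\mathcal C}\ell_v$, where $\ell_v=F_{U_v}/\bar F_{U_v}$.

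Write $\operatorname{Ent}F=\EE F\ln F-\EE F\ln\EE F$. For a Lipschitz function $f$ of a standard Gaussian variable, the logarithmic Sobolev inequality \cite{gross} states that $\operatorname{Ent}f^2\le2\EE(f')^2$, and the Poincar\'e inequality states that $\operatorname{Var}f\le\EE(f')^2$. With (\ref{eq:psi}), they give
\begin{equation}\label{eq:lsi}
\sum_u\operatorname{Ent}F_u\le2s^2,\qquad\operatorname{Var}F_u\le4s^2\bar F_u .
\end{equation}
For $x\ge0$ and $0<\lambda\le1$, we also have
\begin{equation}\label{eq:elem}
x^{1+\lambda}\le x+\lambda x\ln x+\lambda^2(x-1)^2 .
\end{equation}
For $x\ge1$, this follows from $x^\lambda-1-\lambda\ln x\le\lambda^2(x-1-\ln x)$ and $x\ln x\ge x-1$. For $0<x<1$, it follows from $x^\lambda-1-\lambda\ln x\le\lambda^2(\ln x)^2/2$ and $x(\ln x)^2\le(x-1)^2$.

Let $I_v$ indicate that $|\sigma G_v|\le\tau/4$. If $I_v=1$, then $U_v$ belongs to the set $\mathcal U$ of at most three integers with $|u-T(\theta_v)/\Delta|<3/2$. Applying (\ref{eq:elem}) to $F_u/\bar F_u$, and then (\ref{eq:lsi}), gives
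\begin{align*}
\EE[\ell_v^\lambda I_v]\le\sum_{u\in\mathcal U}\frac{\EE F_u^{1+\lambda}}{\bar F_u^\lambda}
&\le\sum_{u\in\mathcal U}\Big(\bar F_u+\lambda\operatorname{Ent}F_u+\lambda^2\frac{\operatorname{Var}F_u}{\bar F_u}\Big)\\
&\le1+2\lambda(1+6\lambda)s^2 .
\end{align*}
For choice (b) and $v\notin\mathcal A$, the event $I_v=1$ forces $U_v=0$ and $F_0=1$. Then $\bar F_0\ge\EE I_v$, and so $\EE[\ell_v^\lambda I_v]\le1$.

Put $N'=n$ for choice (a) and $N'=64N$ for choice (b). Nodes join a given cluster independently, each with probability at most $1/m$. Therefore
\[
\EE\prod_{v\in\mathcal C}\ell_v^\lambda I_v\le\exp\big(2\lambda(1+6\lambda)s^2N'/m\big).
\]
Take $\lambda=1/k$. By Markov's inequality, the probability that all $I_v$ equal $1$ and that $\sum_{v\in\mathcal C}\ln\ell_v$ exceeds
\[
\Lambda=2(1+6/k)s^2N'/m+(\gamma+2)k\ln n
\]
is at most $n^{-\gamma-2}$.

Let $L$ be the least integer with $2^L\ge4|\mathcal W|e^\Lambda n^{\gamma+2}$. This length also accommodates $[X_v]$. Outside the exceptional events, (\ref{eq:ratios}) is at most $n^{-\gamma-2}$. A union bound over the $m\le n$ clusters proves (\ref{eq:goal}). Finally, $2s^2N'$ equals $\pi^2n\sigma^2/(2\tau^2)$ for choice (a) and $128\pi^2\Gamma$ for choice (b).
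\end{proof}

On the complete graph, $p=1$, we may take $m=1$. Together with Theorem~\ref{th:lower}, this gives our main result.

\begin{theorem}\label{th:main}
Under (\ref{eq:assume}),
\[
B^*=\Theta\Big(k\log\frac n\mu+\min\Big\{n,\frac k{\mu^2}\Big\}\frac{\sigma_z^2}{\mu^2\sigma_s^2}\Big).
\]
If also $\mu^2=o(k/n)$ and $k\log(n/\mu)=o(\Gamma)$, then
\[
B^*=(1+o(1))\,\frac{\pi^2}{2\ln2}\cdot\frac{n\sigma_z^2}{\mu^2\sigma_s^2}.
\]
\end{theorem}

On a random deployment, we may take $m=\lceil(\gamma+2)p^{-1}\ln n\rceil$. The one-step code then attains the bounds of Theorem~\ref{th:main} whenever $kp^{-1}\log n\,\log(n/\mu)=o(\Gamma)$. In that range, further steps of network coding cannot reduce the order of the number of delivered bits. When $\mu^2=o(k/n)$, they cannot reduce its leading constant either.

\section{One-Step QNC with a Dead Zone}
\label{sec:dead}

The preceding code uses a few long packets and replaces linear mixing by hashing. We now keep short packets and the random sign mixing of \cite{onestep}, and change the first quantizer. With $T$ as in choice (b), node $v$ sends $Z_v=[T(X_v)]$ to all its out-neighbors. Node $i\le m$ forwards
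\[
P_i=\sum_v\Psi_{iv}Z_v,\qquad\Psi_{iv}=\pm\delta_{iv},
\]
with independent uniform signs. Since $P_i\in\xi\mathbb Z\cap[-n^2,n^2]$, a packet of $L=O(\log(n/\mu))$ bits carries it exactly.

\begin{theorem}\label{th:dead}
Under (\ref{eq:assume}), this one-step QNC scheme has a decoder that meets (\ref{eq:goal}) for every $\phi$, provided that
\[
C\big(k\ln(n/\mu)+(p^{-1}+\Gamma)\ln n\big)\le m\le n .
\]
\end{theorem}

\begin{proof}
The decoder selects a candidate with half of the packets. With the other half, it corrects each coordinate separately, as in CountSketch \cite{ccf}, using Huber's estimator \cite{huber}.

Let $\mathcal L=\{T(\phi w):w\in\mathcal W\}$ and $z_0=T(\theta')$. On (\ref{eq:good}), both $T(X)$ and $T(\theta)$ vanish outside $\mathcal A$. By (\ref{eq:active}), $\|G_{\mathcal A}\|_2\le12\sqrt N$ except with probability $e^{-cN}\le e^{-ck}$. With (\ref{eq:net}), this gives
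\[
\|Z-z_0\|_2\le\rho:=12\sigma\sqrt N+2n\xi,\qquad\rho^2/\tau^2\le C(\Gamma+1).
\]
Fix such messages, and put $b=10\rho\sqrt p$. For $z\in\mathcal L$, let $\beta(z)$ be the probability that a row of $\Psi$ satisfies $|\langle\Psi_i,Z-z\rangle|>b$. Chebyshev's inequality gives $\beta(z_0)\le0.01$.

The decoder selects any $z\in\mathcal L$ for which $|P_i-\langle\Psi_i,z\rangle|>b$ in at most $5\%$ of the first half of the packets. By Hoeffding's inequality, except with probability $2|\mathcal W|e^{-cm}$, the candidate $z_0$ qualifies and every qualifying $z$ has $\beta(z)\le0.1$.

Condition on the first half, put $y=Z-z$, and fix $v$. Except with probability $e^{-cpm}$, at least $pm/4$ rows of the second half have $\Psi_{iv}\ne0$. For these rows,
\[
\Psi_{iv}\big(P_i-\langle\Psi_i,z\rangle\big)=y_v+\zeta_i,
\]
where the $\zeta_i$ are independent, symmetric, and distributed as $\sum_{v'\ne v}\Psi_{iv'}y_{v'}$. Adding an independent symmetric variable leaves the magnitude at least as large with probability at least $1/2$. Hence $\PP(|\zeta_i|>b)\le2\beta(z)\le0.2$.

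Let $h$ clip its argument to $[-2b,2b]$, and let $\hat y_v$ be a zero of the continuous nonincreasing function $x\mapsto\sum_ih(y_v+\zeta_i-x)$. Put $d=\min\{b,\tau/4\}$. Since $\EE h(\zeta_i)=0$, we have $\EE h(\zeta_i-d)\le-0.8d$ and $\EE h(\zeta_i+d)\ge0.8d$. Hoeffding's inequality gives
\[
\PP(|\hat y_v-y_v|>d)\le2e^{-cpmd^2/b^2}\le2\exp\big(-c'm\min\{p,\tau^2/\rho^2\}\big).
\]
For large $C$, all failure probabilities sum to $o(n^{-\gamma})$, including a union bound over $v$. The output $\hat X=z+\hat y$ then has error at most $\tau/4+\xi+\tau/2\le\tau$ in every coordinate.
\end{proof}

For $p\ge1/k$, and whenever the required $m$ is at most $n$, this scheme delivers $O(\log^2(n/\mu))\,B^*$ bits. The edge density enters as an additive term, whereas in \cite{onestep} it multiplies the whole bound. A term $p^{-1}\log n$ also appears in Abdalla's analysis of sparse Bernoulli matrices for $\phi=I$ \cite{abdalla}.

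\section{Comparison of the Schemes}
\label{sec:compare}

The theorems of \cite{onestep} decode from the unquantized vector $\Psi X$. Under (\ref{eq:assume}), any $m\times n$ matrix $\Psi$ that is independent of the messages and allows (\ref{eq:goal}) for $\phi=I$ must have
\begin{equation}\label{eq:fold}
m>n\sigma_z^2/(\mu\sigma_s)^2 .
\end{equation}
This is noise folding \cite{folding}, and we include the short argument. Choose an active index $V$ uniformly, and reveal $V$ and $W_{-V}$. Let $\Sigma$ be the orthogonal projector onto the row space of $\Psi$. The posterior law of $W_V$ is Gaussian with variance $(1+\Sigma_{VV}/\sigma^2)^{-1}$. As $V$ is uniform, $\Sigma_{VV}\le2m/n$ with probability at least $1/2$. If (\ref{eq:fold}) fails, the variance is then at least $\tau^2/6$. Every estimate misses $W_V$ by more than $5\tau/4$ with probability at least $c$, contradicting (\ref{eq:goal}) and (\ref{eq:good}).

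The bound of \cite{onestep} does not involve $\sigma_z$, because its proof treats $\|X\|_2^2$ as $O(k\sigma_s^2)$. We therefore compare the schemes at $n\sigma_z^2=k\sigma_s^2$. Take $k=\lceil\ln^2n\rceil$, $\mu=n^{-1/3}$ and constant $p$, so that $\Gamma=k^2n^{1/3}$.

\begin{center}
\begin{tabular}{ll}
\hline
Scheme & Delivered to the gateway\\
\hline
Guarantee of \cite{onestep} & $n^{2/3+o(1)}$ real numbers\\
Any unquantized linear measurements & at least $n^{2/3}$ real numbers\\
One-step QNC with a dead zone & $n^{1/3+o(1)}$ bits\\
Best non-adaptive code & $n^{1/3+o(1)}$ bits\\
Encoder that knows $\phi$ & $O(\log^3n)$ bits\\
\hline
\end{tabular}
\end{center}

In this example, the exponent of \cite{onestep} can be halved, and no non-adaptive code can lower it further. The improvement comes from the quantizer: it silences the nodes whose messages are already within the tolerance, so their noise never enters the mixtures.

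The separation is larger when $\sigma_z$ takes the greatest value allowed by (\ref{eq:assume}). For the same $k$ and $\mu=n^{-1/2}$, Theorem~\ref{th:main} then gives $B^*=\Theta(n/\log n)$, while an encoder that knows $\phi$ still needs only $O(\log^3n)$ bits.

\section{Conclusions}
\label{sec:concl}

Under (\ref{eq:assume}), non-adaptive gathering of near sparse Gaussian messages with an $\ell_\infty$ guarantee takes $\Theta(k\log(n/\mu)+\Gamma)$ bits. The second term is due to coefficients that an encoder knowing the transform would discard. A one-step code attains the optimum on the complete graph, including the constant $\pi^2/(2\ln2)$ when $\mu^2=o(k/n)$ and $\Gamma$ dominates. We have not determined the leading constant outside that regime. Our decoders, and the encoder of section~\ref{sec:cos}, use exhaustive search, and attaining the optimum in polynomial time remains open.

\begin{thebibliography}{99}
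\bibitem{qnc} M. Nabaee and F. Labeau, ``Quantized network coding for sparse messages,'' arXiv:1201.6271, 2012.
\bibitem{onestep} M. Nabaee and F. Labeau, ``One-step quantized network coding for near sparse Gaussian messages,'' arXiv:1210.7399, 2012.
\bibitem{nonadaptive} M. Nabaee and F. Labeau, ``Non-adaptive distributed compression in networks,'' arXiv:1301.5973, 2013.
\bibitem{wang} W. Wang, M. Garofalakis, and K. Ramchandran, ``Distributed sparse random projections for refinable approximation,'' in \textit{Proc. IPSN}, 2007.
\bibitem{baron} D. Baron, S. Sarvotham, and R. G. Baraniuk, ``Bayesian compressive sensing via belief propagation,'' \textit{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{folding} E. Arias-Castro and Y. C. Eldar, ``Noise folding in compressed sensing,'' \textit{IEEE Signal Process. Lett.}, vol.~18, 2011.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \textit{IEEE Trans. Inf. Theory}, vol.~22, 1976.
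\bibitem{zamir} R. Zamir, ``The rate loss in the Wyner--Ziv problem,'' \textit{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{saks} M. Saks and X. Sun, ``Space lower bounds for distance approximation in the data stream model,'' in \textit{Proc. STOC}, 2002.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \textit{J. Comput. Syst. Sci.}, vol.~68, 2004.
\bibitem{pw} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \textit{Proc. FOCS}, 2011.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890, 2019.
\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' in \textit{Proc. ISIT}, 2021.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, ``Spherical cubes and rounding in high dimensions,'' in \textit{Proc. FOCS}, 2008.
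\bibitem{ak} N. Alon and B. Klartag, ``Economical toric spines via Cheeger's inequality,'' \textit{J. Topol. Anal.}, vol.~1, 2009.
\bibitem{li} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \textit{Amer. J. Math.}, vol.~97, 1975.
\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton, ``Finding frequent items in data streams,'' in \textit{Proc. ICALP}, 2002.
\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \textit{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{abdalla} P. Abdalla, ``Robust sparse recovery with sparse Bernoulli matrices via expanders,'' arXiv:2112.14148, 2021.
\end{thebibliography}

\end{document}
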